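\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\numberwithin{equation}{section}

\title[Critical layers of generic multiobjective optimizations]{Critical layers and a global Kurdyka--{\L}ojasiewicz inequality for generic multiobjective optimizations on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

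\begin{document}

\begin{abstract}
We consider the minimization of $n$ smooth functions on a complete $m$-dimensional Riemannian manifold, with no assumption of convexity, analyticity or curvature. For an open and dense set of such problems, we prove a counterpart of the finiteness of the critical points of a Morse function: the Pareto critical points in any compact set split into finitely many layers of mutually nondominated points. Moreover, a Kurdyka--{\L}ojasiewicz inequality with exponent $\mu/(\mu+1)$, where $\mu=\min\{m,n\}$, holds on the whole compact set, once the usual merit function is replaced by finitely many functions of the same form. For these problems, every sequence of the inexact descent algorithm that has a cluster point converges, its length in a compact set is bounded independently of the initial point, and the stable points of the algorithm are exactly the locally weak Pareto optima. Open sets of examples show that the exponent is optimal, that the usual merit function does not suffice when $\mu\ge3$, and that the finiteness theorem fails for the order of the Lorentz cone in $\IR^3$.
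\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a complete Riemannian manifold of dimension $m$ and let $F=(f_1,\dots,f_n):M\to\IR^n$. A point $q$ dominates a point $p$ if $F(q)\preceq F(p)$ and $F(q)\ne F(p)$, where $\preceq$ is the componentwise order. The multiobjective problem
\begin{equation}\label{MP}
\min_{p\in M}F(p)
\end{equation}
asks for the Pareto optima, that is, the points which are not dominated. The steepest descent algorithm of Fliege and Svaiter \cite{FS} treats \eqref{MP} without weights chosen in advance. It follows a direction $v(p)$ that decreases all objectives and vanishes exactly at the Pareto critical points. Inexact directions and other ordering cones were studied in \cite{DS}, and the algorithm was carried over to Riemannian manifolds in \cite{BFO,BCS}. For general nonconvex problems, one knows that cluster points are Pareto critical and, under the usual Lipschitz and boundedness assumptions, that $O(\varepsilon^{-2})$ iterations produce a point with $\|v(p)\|\le\varepsilon$; see \cite{FVV,FLP}.

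Convergence of the whole sequence was obtained in \cite{BFO,BCS,FLP} for quasi-convex objectives under lower curvature bounds. Wang, Wang and Li \cite{WWL} removed the curvature constraints by working near a cluster point. They assume either local quasi-convexity or the following Kurdyka--{\L}ojasiewicz-like condition (see also \cite{TFY}):
\begin{itemize}
\item[{\bf (KL)}] for some $\alpha>0$ one has $\|v(p)\|^2\ge\alpha\varphi(p)$ around a weak Pareto optimum, where $\varphi(p):=\sup_{q\in M}\min_i(f_i(p)-f_i(q))$.
\end{itemize}
This raises the question of which inequality of this kind a typical problem satisfies. For $n=1$ the answer comes from Morse theory. A generic function $f$ has finitely many critical points in a compact set $K$, and there are finitely many numbers $c_j$ such that
\begin{equation}\label{morse}
\|\nabla f(p)\|^2\ge\alpha\min_j|f(p)-c_j|\quad\mbox{for all }p\in K.
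\end{equation}

For $n\ge2$ the Pareto critical points form continua. Smale \cite{Smale} proposed to extend Morse theory to this situation. The case of two functions rests on a complete list of generic singularities; see \cite{Wan1,BK}. For arbitrary $n$, Wan \cite{Wan2} showed that, generically, the jets of order $\mu+1$ of $F$ and of its subfamilies satisfy Kuo's sufficiency condition \cite{Kuo} at every point, where
$$\mu:=\min\{m,n\};$$
see \cite{LP} for an account. This is a gradient inequality in a horn around one fibre of $F$, and its constants depend on the point. It does not compare critical points lying in different fibres.

Our purpose is to establish the full counterpart of the two scalar statements, for all $m$ and $n$, and to derive its consequences for descent. Here \emph{generic} means belonging to a certain open and dense subset of $C^r(M,\IR^n)$, $\mu+1\le r\le\infty$, in the Whitney topology (Proposition \ref{generic}).

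The first topic is the structure of a generic problem. Our main result, Theorem \ref{main}, states that for generic $F$ and every nonempty compact $K\subseteq M$ the following hold.
\begin{itemize}
\item The Pareto critical points in $K$ split into finitely many layers, and no point dominates another point of its own layer.
\item There are $c>0$ and finitely many bounded sets $Y_j\subset\IR^n$ such that
\begin{equation}\label{introKL}
\|v(p)\|\ge c\min_j|\varphi_{Y_j}(p)|^{\mu/(\mu+1)}\quad\mbox{for all }p\in K,
\end{equation}
where $\varphi_Y(p):=\sup_{y\in Y}\min_i(f_i(p)-y_i)$.
\end{itemize}
Since $\varphi=\varphi_{F(M)}$, inequality \eqref{introKL} is condition (KL) with finitely many fronts in place of the Pareto front, and with a different exponent. For $n=1$ it is \eqref{morse}. Locally, the numbers of layers and fronts are bounded in terms of $m$ and $n$ only. If $M$ is compact, then generically the sub-level sets of $F$ change their homotopy type a uniformly bounded number of times along increasing paths in $\IR^n$ (Corollary \ref{topology}).

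The second topic is the inexact descent algorithm of \cite{WWL}, applied to a generic $F$. Every generated sequence with a cluster point converges (Theorem \ref{global}). Since \eqref{introKL} does not refer to a limit point, the estimates on a compact set $K$ are independent of the initial point (Theorem \ref{uniform}). The steps taken in $K$ have bounded total length. With Armijo step sizes, the number of iterates in $K$ with $\|v(p_k)\|>\varepsilon$ is $O(\varepsilon^{-(1-1/\mu)})$ if $\mu\ge2$, and $O(\log(1/\varepsilon))$ if $\mu=1$. Furthermore, a point is stable for the algorithm if and only if it is a locally weak Pareto optimum (Theorem \ref{stable}). Without genericity this equivalence fails, even for locally convex analytic problems.

The results are sharp in several respects (Theorem \ref{sharp} and Proposition \ref{lorentz}). On open sets of problems, the exponent in \eqref{introKL} cannot be lowered and, for $\mu\ge2$, the iteration bound is attained. For $\mu\ge3$, there is an open set of problems for which (KL) fails at a Pareto optimum, whatever power of $\varphi$ is used. Finally, for the order given by the Lorentz cone, an open set of maps $\IR^2\to\IR^3$ has infinitely many critical layers near a point where they are immersions. Thus the finiteness theorem is not a consequence of the stability or stratification of generic maps alone.

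The proof uses no classification of singularities. Ramsey's theorem and the semilinearity of tropical semialgebraic sets \cite{AGS} turn a long chain of almost critical points into a monotone arc of almost critical points of a Taylor polynomial. Differentiation along a wing, as in stratification theory, shows that the limits of such polynomials form a set of codimension greater than $m$. The number $\mu$ and the value of this codimension agree with those in Wan's pointwise result; the new feature is the uniformity across fibres. Our constants are not explicit. The passage from a gradient inequality to convergence and stability adapts the scalar arguments of \cite{Kurdyka,AMA,AK}.

Section 2 collects the notation, the algorithm and the facts on semialgebraic sets that we use. Section 3 introduces a regularity condition and proves that it is generic. The main theorem is proved in Section 4 and applied to the algorithm in Section 5. The examples are given in Section 6.

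\section{Preliminaries and inexact descent algorithm}

\subsection{Multiobjective optimizations on Riemannian manifolds}\ \

Throughout, $M$ is a smooth, connected and complete Riemannian manifold of dimension $m\ge1$, with distance $\dd$ and closed balls $\IB(p,r)$, and $F$ is at least of class $C^2$. Put $I:=\{1,\dots,n\}$ and $\one:=(1,\dots,1)$, and let $\Delta$ be the unit simplex of $\IR^n$. We write $y\prec y'$ if $y_i<y_i'$ for all $i$. Euclidean norms are denoted by $|\cdot|$.

The steepest descent direction $v(p)$ is the minimizer on $T_pM$ of
$$\alpha_p(w):=\max_{i\in I}\langle\nabla f_i(p),w\rangle+\tfrac12\|w\|^2 .$$
By duality, $-v(p)$ is the element of least norm in the convex hull of the gradients (see \cite{FS,BFO}). Thus
\begin{equation}\label{slope}
s(p):=\|v(p)\|=\min_{\lambda\in\Delta}\Big\|\sum_{i\in I}\lambda_i\nabla f_i(p)\Big\|,\qquad \alpha_p(v(p))=-\tfrac12s(p)^2 .
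\end{equation}
The function $s$ is locally Lipschitz, and $p$ is \emph{Pareto critical} if $s(p)=0$. A point $p$ is a \emph{weak Pareto optimum} if no $q$ satisfies $F(q)\prec F(p)$, and a \emph{locally weak Pareto optimum} if no $q$ near $p$ does. Such points are Pareto critical.

For a nonempty bounded set $Y\subset\IR^n$, the function $\varphi_Y$ of the introduction is finite and continuous, and
\begin{equation}\label{mono}
F(q)\preceq F(p)-t\one\quad\Longrightarrow\quad\varphi_Y(q)\le\varphi_Y(p)-t .
\end{equation}
It is the signed distance, in the maximum norm, from $F(p)$ to the \emph{front} $\partial(Y+\IR^n_+)$.

\subsection{Inexact descent algorithm with general step sizes}\ \

Fix $\sigma\in[0,1)$, $\beta\in(0,1)$ and $R\ge1$. We study the algorithm of \cite{WWL}. The directions are not required to be convex combinations of the negative gradients.

\begin{algorithm}\label{DA}\ \

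\noindent{\bf Step 0}. Choose $p_0\in M$ and put $k:=0$.

\noindent{\bf Step 1}. Stop if $s(p_k)=0$. Otherwise choose $v_k\in T_{p_k}M$ with $\alpha_{p_k}(v_k)\le-\frac{1-\sigma}2s(p_k)^2$.

\noindent{\bf Step 2}. Choose $t_k\in(0,R]$ such that
\begin{equation}\label{armijo}
f_i(\exp_{p_k}(t_kv_k))\le f_i(p_k)+\beta t_k\langle\nabla f_i(p_k),v_k\rangle\quad\mbox{for all }i\in I.
\end{equation}

\noindent{\bf Step 3}. Put $p_{k+1}:=\exp_{p_k}(t_kv_k)$, increase $k$ by one and return to Step 1.
\end{algorithm}

The \emph{Armijo step size} is the largest of the numbers $1,\nu,\nu^2,\dots$ satisfying \eqref{armijo}, where $\nu\in(0,1)$ is fixed. We abbreviate
$$s_k:=s(p_k),\qquad h_k:=t_k\|v_k\|\ge\dd(p_k,p_{k+1}),\qquad a:=\beta\sqrt{1-\sigma}.$$
The following estimates are standard.

\begin{lemma}\label{basic}
Every step of Algorithm \ref{DA} satisfies
\begin{equation}\label{descent}
(1-\sqrt\sigma)t_ks_k\le h_k\le2Rs_k,\qquad F(p_{k+1})\preceq F(p_k)-as_kh_k\one .
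\end{equation}
For each compact set $K$, the Armijo step sizes at points $p_k\in K$ have a positive lower bound that does not depend on the sequence.
\end{lemma}

\begin{proof}
Since $\alpha_p(w)\ge-\langle v(p),w\rangle+\frac12\|w\|^2$, Step 1 gives $\|v_k-v(p_k)\|^2\le\sigma s_k^2$. This yields the bounds for $h_k$. Step 1 also gives
$$\langle\nabla f_i(p_k),v_k\rangle\le-\tfrac12\|v_k\|^2-\tfrac{1-\sigma}2s_k^2\le-\sqrt{1-\sigma}\,s_k\|v_k\|,$$
and \eqref{descent} follows. If $p_k\in K$ and $t\le1$, then $\exp_{p_k}(tv_k)$ lies in a fixed compact set, on which the Hessians of the $f_i$ are bounded by some $\Lambda>0$. By Taylor's formula and the last display, every $t\le\min\{1,(1-\beta)/\Lambda\}$ satisfies \eqref{armijo}.
\end{proof}

\subsection{Semialgebraic sets}\ \

We freely use the Tarski--Seidenberg theorem, smooth cell decomposition, semialgebraic choice and the mean value theorem for semialgebraic functions. They hold over every real closed field; see \cite{BCR,vdD}. Two further results are needed.

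\begin{lemma}\label{puiseux}
Let $U\subseteq\IR^d$ be an open box, and let finitely many semialgebraic functions $g:(0,1)\times U\to\IR$ be given. There are $\zeta\in U$ and $C>0$ such that, for all small $\eta>0$, each $g(\eta,\cdot)$ is differentiable at $\zeta$ and $|\partial_\zeta g(\eta,\zeta)|\le C|g(\eta,\zeta)|$.
\end{lemma}

\begin{proof}
By the Puiseux theorem with parameters \cite{Paw,LR}, one can shrink $U$ so that, for small $\eta$, each $g$ is either zero or of the form $\eta^{b}\psi(\eta^{1/q},\zeta)$. Here $b\in\mathbb Q$, $q\in\IN$, and $\psi$ is analytic and nowhere zero near $\{0\}\times U$. Any $\zeta$ in the smaller box will do.
\end{proof}

\begin{lemma}[{\cite[Section 3]{AGS}}]\label{tropical}
Let $\IK$ be a real closed field with a nontrivial convex valuation $\val$ and value group $\Gamma$. If $S\subseteq\IK_{>0}^k$ is semialgebraic, then $\val(S)\subseteq\Gamma^k$ is a finite union of sets, each defined by finitely many conditions $\Lambda(g)=\gamma$ or $\Lambda(g)>\gamma$, where $\Lambda$ is a linear form with integer coefficients and $\gamma\in\Gamma$.
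\end{lemma}

\section{Regularity of generic objective functions}

Fix an integer $\ell\ge1$. Let $\cP$ be the space of polynomial maps $P:\IR^m\to\IR^n$ of degree at most $\ell+1$ with $P(0)=0$, equipped with a Euclidean norm. For $\lambda\in\Delta$ we write $\lambda DP(x):=\sum_i\lambda_i\nabla P_i(x)$.

For $\eta\in(0,1)$, let $\cB_\eta$ be the set of all $P\in\cP$ for which there exist numbers $0<\delta\le\rho\le\eta$, a vector $e\in\{-1,1\}^m$, points $x^0=0,x^1,\dots,x^{\ell+1}\in\IR^m$ and multipliers $\lambda^0,\dots,\lambda^{\ell+1}\in\Delta$ such that, for all $i$ and $j$,
\begin{equation}\label{bad}
\begin{gathered}
\langle e,x^j\rangle=j\delta,\qquad |x^j|\le\rho,\\
\rho\,|\lambda^jDP(x^j)|\le\eta\delta^{\ell+1},\qquad\lambda_i^j|P_i(x^j)|\le\eta\delta^{\ell+1}.
\end{gathered}
\end{equation}
The set $\cB:=\bigcap_{0<\eta<1}{\rm cl}\,\cB_\eta$ is closed and semialgebraic.

\begin{definition}\label{regular}
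A map $F\in C^{\ell+1}(M,\IR^n)$ is \emph{$\ell$-regular at} $p$ if, in some smooth chart centered at $p$, the Taylor polynomial of degree $\ell+1$ of $F-F(p)$ does not belong to $\cB$. It is $\ell$-regular on a set if it is so at each point of that set.
\end{definition}

Since $\cB$ is closed, the points at which $F$ is $\ell$-regular form an open set. For $n=\ell=1$, every element of $\cB$ has a degenerate critical point at $0$, so Morse functions are $1$-regular.

\begin{lemma}\label{codim}
The codimension of $\cB$ in $\cP$ is at least $\ell+1+\max\{m-n,0\}$.
\end{lemma}

\begin{proof}
Suppose the contrary. Let $\iota:U\to\cB$ be a semialgebraic $C^1$ immersion of an open box of dimension $\dim\cB$. By semialgebraic choice, there are semialgebraic maps $P,\delta,\rho,e,x^j,\lambda^j$ of $(\eta,\zeta)\in(0,1)\times U$ which satisfy the conditions defining $\cB_\eta$, together with $|P-\iota(\zeta)|\le\eta$. Apply Lemma \ref{puiseux} to all coordinates of
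\begin{equation}\label{list}
P-\iota,\qquad x^j,\qquad P(x^j),\qquad\lambda^0,\qquad\lambda^0DP(0),
\end{equation}
and fix the resulting point $\zeta$. All $O$-symbols below refer to $\eta\to0$. We have $\partial_\zeta P=D\iota(\zeta)+O(\eta)$. Hence, for small $\eta$, the image $T$ of $\partial_\zeta P$ has dimension $\dim\cB$, and each unit vector of $T$ is the image of a vector of norm $O(1)$.

If $m\ge n$, let $E\subseteq\IR^m$ be a subspace of dimension $m-n+1$ orthogonal to all the vectors $\nabla P_i(0)-\nabla P_1(0)$. If $m<n$, let $E:=\IR e$. Let $V\subseteq\cP$ consist of the maps $q\one$ with
$$q(x)=\langle w,x\rangle+\sum_{l=2}^{\ell+1}c_l\langle e,x\rangle^l,\qquad w\in E,\ c_l\in\IR.$$
The space $V$ depends on $\eta$, and its dimension is $\ell+1+\max\{m-n,0\}$. Thus $T\cap V$ contains a unit vector $q\one$. Denote by a dot the derivative with respect to $\zeta$ along the vector, of norm $O(1)$, for which $\dot P=q\one$. Each coordinate $g$ in \eqref{list} satisfies $\dot g=O(|g|)$. By the chain rule, $\sum_i\lambda_i^j=1$ and \eqref{bad},
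\begin{equation}\label{qvalues}
q(x^j)=\sum_{i\in I}\lambda_i^j\big(P_i(x^j)\big)^{\textstyle\cdot}-\langle\lambda^jDP(x^j),\dot x^j\rangle=O(\eta\delta^{\ell+1}).
\end{equation}

Assume that $m\ge n$. We have
$$\big(\lambda^0DP(0)\big)^{\textstyle\cdot}=w+\sum_{i\in I}\dot\lambda_i^0\nabla P_i(0).$$
The last sum is orthogonal to $E$, because $\sum_i\dot\lambda^0_i=0$. Hence $|w|=O(\eta\delta^{\ell+1}/\rho)$, and so $w=O(\eta)$ and $\langle w,x^j\rangle=O(\eta\delta^{\ell+1})$. In this case put $c_1:=0$. If $m<n$, define $c_1$ by $w=c_1e$.

In both cases \eqref{qvalues} gives
$$\sum_{l=1}^{\ell+1}c_l\delta^lj^l=O(\eta\delta^{\ell+1})\quad\mbox{for }j=1,\dots,\ell+1.$$
The matrix $(j^l)$ is invertible and $\delta<1$, so every $c_l$ is $O(\eta)$. Therefore $q\one=O(\eta)$, which is impossible for a unit vector.
\end{proof}

\begin{proposition}\label{generic}
Let $\mu+1\le r\le\infty$. There is a set $\mathcal G\subseteq C^r(M,\IR^n)$, open and dense in the Whitney topology, whose elements are $\mu$-regular on $M$.
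\end{proposition}

\begin{proof}
Take $\ell=\mu$. By Lemma \ref{codim}, $\cB$ has codimension at least $m+1$. Cover $M$ by a locally finite family of compact sets, each contained in the domain of a fixed chart. Let $Z$ be the set of $(\mu+1)$-jets whose source lies in one of these compact sets and whose expression in the corresponding chart, without its constant term, belongs to $\cB$. Then $Z$ is closed in the jet bundle, and it is contained in a countable union of submanifolds of codimension greater than $m$.

Let $\mathcal G$ be the set of maps whose jets avoid $Z$. It is open because $Z$ is closed. It is dense by Thom's transversality theorem and the density of $C^\infty$ in $C^r$; see \cite[Chapters 2 and 3]{Hirsch}.
\end{proof}

\section{Critical layers and global Kurdyka--{\L}ojasiewicz inequality}

A \emph{chain} is a sequence of distinct points $p_1,\dots,p_N$ with $F(p_1)\preceq\dots\preceq F(p_N)$. We shall show that a long chain cannot consist of almost critical points. The first lemma extracts a subsequence whose coordinates vary geometrically. It is a known device of Ramsey theory; cf.\ \cite{BM}.

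\begin{lemma}\label{ramsey}
For each integer $L\ge2$ there is $N_0=N_0(m,n,L)$ with the following property. Let $x^1,\dots,x^{N_0}\in\IR^m$ be distinct and let $y^1\preceq\dots\preceq y^{N_0}$ in $\IR^n$. Then there are $e\in\{-1,1\}^m$ and a subsequence, relabelled by $0,1,\dots,L+1$, such that the following hold with $y_0^j:=\langle e,x^j\rangle$.

{\rm(i)} For $j<j'$, the number $y_0^{j'}-y_0^j$ is the $\ell^1$-norm of $x^{j'}-x^j$.

{\rm(ii)} For each $i\in\{0\}\cup I$ there are $y_i^*\in\{y_i^0,y_i^{L+1}\}$ and $\varsigma_i\in\{-1,0,1\}$ such that $y_i^j=y_i^*+\varsigma_iw_i^j$ for $1\le j\le L$. Here $w_i^j=0$ if $\varsigma_i=0$. Otherwise $w_i^j>0$, and $(w_i^{j+1}/w_i^j)^{\varsigma_i}\ge L$ for $1\le j<L$. Moreover, $\varsigma_0\ne0$.
\end{lemma}

\begin{proof}
By Ramsey's theorem for pairs, we pass to a long subsequence on which each coordinate of $x$ and $y$ is constant or strictly monotone. This determines a vector $e$ satisfying (i). By Ramsey's theorem for triples, we may also assume that, for each nonconstant coordinate $y_i$, the inequality
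$$y_i^{j'}-y_i^j\le y_i^{j''}-y_i^{j'}$$
holds either for all triples $j<j'<j''$ or for none. In the first case the distance from the first term at least doubles at each step, and we take $\varsigma_i=1$. In the second case the distance to the last term is at least halved at each step, and we take $\varsigma_i=-1$. Keep the first term, the last term, and $L$ intermediate terms that are $L$ places apart.
\end{proof}

The second lemma produces a monotone arc from such a sequence. For $A\subseteq\IR^d\times X$ and $\pi\in\IR^d$, we denote by $A_\pi\subseteq X$ the fibre over $\pi$.

\begin{lemma}\label{arc}
Let $A\subseteq\IR^d\times(0,\infty)^k\times[-1,1]^h$ be semialgebraic. There is an integer $L\ge2$ with the following property. If a fibre $A_\pi$ contains points $(u^j,z^j)$, $1\le j\le L$, with $u^{j+1}\succeq Lu^j$ for $j<L$, then there is a $C^1$ arc $(u,z):[0,1]\to A_\pi$ such that
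\begin{equation}\label{good}
L^{-1}u(0)\preceq u'(\tau)\preceq Lu(0),\qquad\max_i|z_i'(\tau)|\le1\qquad\mbox{for all }\tau\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Call a $C^1$ arc \emph{$L$-good} if it satisfies \eqref{good} and its graph is a Boolean combination of sign conditions on at most $L$ polynomials of degree at most $L$. For fixed $L$, the existence of an $L$-good arc in $A_\pi$ is a first-order property of $\pi$, and it persists when $L$ increases.

If the lemma is false, then for each $L$ some fibre $A_{\pi_L}$ contains a sequence as in the statement but no $L$-good arc. Let $\IK$ be the ultrapower of $\IR$ along a nonprincipal ultrafilter on $\IN$, let $\pi$ be the class of $(\pi_L)$, and let $A_\pi$ now denote the fibre over the real closed field $\IK$. By {\L}o\'s's theorem, $A_\pi$ contains no $L$-good arc for any $L\in\IN$. It also contains an infinite sequence $(u^j,z^j)$ in which each ratio $u_i^{j+1}/u_i^j$ exceeds every integer. We obtain a contradiction by constructing a good arc.

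Let $\val$ be the natural valuation of $\IK$, taken nondecreasing on $\IK_{>0}$. Thus $\val t=0$ if and only if $|t|$ and $1/|t|$ are bounded by an integer. Its value group $\Gamma$ is divisible. Let $S$ be the projection of $A_\pi$ onto the variables $u$.

Two of the points $\val u^j$, say $g=\val u^j$ and $g'=\val u^{j'}$ with $j<j'$, lie in the same one of the sets of Lemma \ref{tropical}. The linear forms in the equations of this set vanish at $g'-g$, whose coordinates are positive. Hence they vanish at some vector $\kappa$ of positive integers. Indeed, otherwise Stiemke's theorem of the alternative would give a nonzero rational combination of these forms with nonnegative coefficients, and such a form cannot vanish at $g'-g$. The remaining conditions are strict inequalities. Therefore there is $\gamma_0>0$ in $\Gamma$ such that
$$g+\gamma\kappa\in\val(S)\quad\mbox{for }0\le\gamma\le\gamma_0.$$

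Put $b:=u^j$ and choose $T>0$ with $\val T=\gamma_0$. Then $T$ exceeds every integer. For each $\tau\in[1,T]$, the element
$$\inf_{u\in S}\ \max_i\ \max\Big\{\frac{u_i}{b_i\tau^{\kappa_i}},\frac{b_i\tau^{\kappa_i}}{u_i}\Big\}$$
is bounded by an integer. These elements form a semialgebraic subset of $[1,T]$, so they have a supremum in $\IK$. The supremum exceeds one of them by less than $1$, and hence it is smaller than some integer $C$. Semialgebraic choice now gives a semialgebraic map $(u,z):[1,T]\to A_\pi$ with
$$\phi_i(\tau):=\frac{u_i(\tau)}{b_i\tau^{\kappa_i}}\in[C^{-1},C].$$

Let $\phi$ be one of the functions $\phi_i$, $z_i$. Partition $[1,T]$ into finitely many points and open intervals, such that on each interval $\phi$ is $C^1$ and one of the relations
$$\tau\phi'>\frac1{2C},\qquad\tau\phi'<-\frac1{2C},\qquad|\tau\phi'|\le\frac1{2C}$$
holds throughout. One of the intervals contains all sufficiently large integers. The first relation cannot hold on it. Otherwise the mean value theorem would give $\phi(2l)-\phi(l)\ge1/(4C)$ for all large integers $l$, although $|\phi|\le C$. The second relation is excluded in the same way.

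Thus, for a large integer $l$, all these functions are $C^1$ on $[l,l+1]$ and satisfy the third relation there. On this interval $|z_i'|\le1$, and
$$u_i'=b_i\tau^{\kappa_i-1}(\kappa_i\phi_i+\tau\phi_i')$$
lies between $b_i/(2C)$ and an integer multiple of $b_i$. So does $u_i(l)$. Hence $\tau\mapsto(u,z)(l+\tau)$ is $L$-good for some $L\in\IN$, a contradiction.
\end{proof}

For a chain $p_1,\dots,p_N$ with $N\ge2$, put
$$r_j:=\min_{l\ne j}\dd(p_j,p_l),\qquad g_j:=\min_{l\ne j}\min_{i\in I}|f_i(p_j)-f_i(p_l)|.$$
From now on $\theta:=\ell/(\ell+1)$. The following estimate is the key step.

\begin{proposition}\label{chain}
Let $F$ be $\ell$-regular on a compact set $K$. There are $N\ge2$ and $c>0$ such that every chain $p_1,\dots,p_N$ in $K$ has an index $j$ with
\begin{equation}\label{chainineq}
s(p_j)\ge c\max\{r_j^{\ell},\,g_j^{\theta}\}.
\end{equation}
If $K$ lies in a sufficiently small neighborhood of a point at which $F$ is $\ell$-regular, then $N$ can be chosen to depend only on $m,n,\ell$.
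\end{proposition}

\begin{proof}
The numbers $r_j$ and $g_j$ do not decrease when we pass to a subchain. By compactness and the pigeonhole principle, it suffices to prove the local assertion. We work in a chart as in Definition \ref{regular}. At the cost of changing $c$, we may compute $s$ and $r_j$ in the Euclidean metric of the chart. There are $\eta\in(0,1)$ and a neighborhood $\mathcal N\subseteq\cP$ of the Taylor polynomial of $F-F(0)$ at $0$ such that $\mathcal N\cap\cB_\eta=\emptyset$.

\emph{Step 1: a semialgebraic family.} Fix $e\in\{-1,1\}^m$ and $\varsigma_0,\dots,\varsigma_n\in\{-1,0,1\}$ with $\varsigma_0\ne0$. The parameter $\pi$ consists of a polynomial map $P:\IR^m\to\IR^n$ of degree at most $\ell+1$, points $x^*\in\IR^m$ and $y^*\in\IR^n$, and numbers $\omega,\varrho>0$. Consider the tuples $(w_0,\dots,w_n,\xi,\chi,\lambda)$ in which $w_i>0$ if $\varsigma_i\ne0$, $w_i=0$ if $\varsigma_i=0$, $\xi\in[-1,1]^m$, $\chi\in[-1,1]^n$ and $\lambda\in\Delta$. With $x:=x^*+w_0\xi$, we impose the conditions
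\begin{gather}
w_0\le\varrho,\qquad\langle e,\xi\rangle=\varsigma_0,\label{A1}\\
y_i^*+\varsigma_iw_i=P_i(x)+\omega w_0^{\ell+1}\chi_i\quad(i\in I),\label{A2}\\
|\lambda DP(x)|\le\omega\max\Big\{w_0,\ \min_{i\in I}w_i^{1/(\ell+1)}\Big\}^{\ell}.\label{A3}
\end{gather}
In the variables $u_i:=w_i^{\varsigma_i}$ (for $\varsigma_i\ne0$) and $z:=(\xi,\chi,\lambda)$, these tuples form the fibre $A_\pi$ of a semialgebraic set as in Lemma \ref{arc}. Let $L$ be the largest of the resulting integers over the finitely many choices of $e$ and $\varsigma$, and let $N:=N_0(m,n,L)$. These numbers depend only on $m,n,\ell$. The same is true of the constants implicit in $O$ and $\asymp$ below.

\emph{Step 2: from a chain to an arc.} The number $\omega$, and then the number $\varrho\le\omega$, will be chosen small. Let $U$ be the ball of radius $\varrho/(2\sqrt m)$ about $0$. If $\varrho$ is small, then for all $x,x^*\in U$ the Taylor polynomial $P$ of degree $\ell+1$ of $F$ at $x^*$ satisfies
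\begin{equation}\label{taylor}
|F(x)-P(x)|\le\omega|x-x^*|^{\ell+1},\qquad\|DF(x)-DP(x)\|\le\tfrac\omega2|x-x^*|^\ell .
\end{equation}
Suppose that a chain $x^1,\dots,x^N$ in $U$ violates \eqref{chainineq}, with $c=\omega/2$, for every $j$. Apply Lemma \ref{ramsey} with $y^j=F(x^j)$. Let $x^*$ be the end of the subsequence at which $y_0=y_0^*$, and let $P$ be the Taylor polynomial of $F$ at $x^*$. For $1\le j\le L$ we have
$$r_j\le|x^j-x^*|\le w_0^j\le\varrho,\qquad g_j\le\min_{i\in I}w_i^j.$$
Put $\xi^j:=(x^j-x^*)/w_0^j$, define $\chi^j$ by \eqref{A2}, and let $\lambda^j$ attain the minimum in \eqref{slope} at $x^j$. By \eqref{taylor}, these $L$ tuples belong to $A_\pi$. Hence Lemma \ref{arc} provides an arc in $A_\pi$ satisfying \eqref{good}.

\emph{Step 3: estimates along the arc.} Put $b_i:=w_i(0)$. Along the arc let $y_0:=\langle e,x\rangle$ and $y_i:=y_i^*+\varsigma_iw_i$ for $i\in I$. By \eqref{good} and \eqref{A1},
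$$w_i\asymp b_i,\quad y_i'\asymp b_i\quad(0\le i\le n),\qquad|x'|=O(b_0).$$
In particular, $y_i'\ge0$ for every $i$, whatever the sign $\varsigma_i$. Differentiating \eqref{A2}, we get
$$y_i'=\langle\nabla P_i(x),x'\rangle+O(\omega b_0^{\ell+1})\quad(i\in I).$$
Let $B:=\max\{b_0,\min_{i\in I}b_i^{1/(\ell+1)}\}$. Multiplying by $\lambda_i(\tau)$, summing and using \eqref{A3}, we obtain
$$\sum_{i\in I}\lambda_i(\tau)b_i=O(\omega b_0B^\ell).$$
If $B>b_0$, the left side is at least $B^{\ell+1}$, which is impossible for small $\omega$. Thus $B=b_0$. By \eqref{A2}, we also have $P_i(x(\tau))-P_i(x(0))=O(b_i+\omega b_0^{\ell+1})$. Therefore
\begin{equation}\label{small}
\begin{gathered}
|\lambda(\tau)DP(x(\tau))|=O(\omega b_0^\ell),\\
\lambda_i(\tau)\,|P_i(x(\tau))-P_i(x(0))|=O(\omega b_0^{\ell+1}).
\end{gathered}
\end{equation}

\emph{Step 4: the contradiction.} Put $\delta:=(y_0(1)-y_0(0))/(\ell+1)$, so that $\delta\asymp b_0$. Choose $0=\tau_0<\dots<\tau_{\ell+1}=1$ with $y_0(\tau_j)=y_0(0)+j\delta$. Let $\rho$ be the largest of $\delta$ and the numbers $|x(\tau_j)-x(0)|$. Then $\rho\asymp b_0\le\omega$. Consider
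$$\widetilde P:=P(x(0)+\cdot)-P(x(0))\in\cP.$$
If $\omega$ is small in terms of $\eta,m,n,\ell$, then $\rho\le\eta$, and \eqref{small} shows that $\widetilde P$ satisfies \eqref{bad} with the points $x(\tau_j)-x(0)$ and the multipliers $\lambda(\tau_j)$. So $\widetilde P\in\cB_\eta$. On the other hand, $x^*$ and $x(0)$ are $O(\varrho)$, so $\widetilde P\in\mathcal N$ if $\varrho$ is small. This contradiction completes the proof.
\end{proof}

We can now prove the main result. By Proposition \ref{generic}, it applies with $\ell=\mu$ to every $F\in\mathcal G$ and every nonempty compact subset of $M$.

\begin{theorem}\label{main}
Let $F$ be $\ell$-regular on a nonempty compact set $K$, and let $N,c$ be as in Proposition \ref{chain}. The following assertions hold.

{\rm(i)} Every chain of Pareto critical points in $K$ has fewer than $N$ points. Consequently, the Pareto critical points in $K$ split into fewer than $N$ layers, in each of which no point dominates another.

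{\rm(ii)} There are nonempty bounded sets $Y_1,\dots,Y_{N'}\subset\IR^n$, with $N'<N$, such that
\begin{equation}\label{GKL}
\|v(p)\|\ge c\min_{1\le j\le N'}|\varphi_{Y_j}(p)|^{\ell/(\ell+1)}\quad\mbox{for all }p\in K.
\end{equation}
\end{theorem}

\begin{proof}
We use Mirsky's argument. In a strictly ordered set with no increasing sequence of $N$ elements, assign to each element the largest length of an increasing sequence that ends there. The level sets of this function partition the set into fewer than $N$ parts, each consisting of pairwise incomparable elements.

(i). In a chain all $r_j$ are positive, so \eqref{chainineq} cannot hold at a Pareto critical point. This proves the first statement. The second follows from Mirsky's argument applied to domination.

(ii). Put $\rho(p):=(s(p)/c)^{1/\theta}$, and define a strict partial order on $K$ by
$$q\lhd p\quad\Longleftrightarrow\quad F(q)+\rho(q)\one\prec F(p)-\rho(p)\one .$$
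A sequence $p_1\lhd\dots\lhd p_N$ would be a chain with $g_j>\rho(p_j)$ for all $j$, contrary to \eqref{chainineq}. Hence $K$ is the union of nonempty sets $K_1,\dots,K_{N'}$, $N'<N$, each consisting of pairwise incomparable points. Let
$$Y_j:=\{F(q)+\rho(q)\one:q\in K_j\}.$$
Fix $p\in K_j$. Taking $q=p$ gives $\varphi_{Y_j}(p)\ge-\rho(p)$. For each $q\in K_j$ the relation $q\lhd p$ fails, so $f_i(p)-f_i(q)-\rho(q)\le\rho(p)$ for some $i$. This gives $\varphi_{Y_j}(p)\le\rho(p)$. Thus $|\varphi_{Y_j}(p)|\le\rho(p)$, which proves \eqref{GKL}.
\end{proof}

Assertion (i) has the following consequence for the sub-level sets $M_y:=\{p\in M:F(p)\preceq y\}$.

\begin{corollary}\label{topology}
Let $M$ be compact. For each $F$ in an open and dense subset of $C^\infty(M,\IR^n)$ there is $N$ with the following property. For every $C^1$ path $y:[0,1]\to\IR^n$ with $y'\succ0$, there is a set $E$ of at most $N$ parameters such that $M_{y(t)}$ is a deformation retract of $M_{y(t')}$ whenever $t<t'$ and $[t,t']\cap E=\emptyset$.
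\end{corollary}

\begin{proof}
For $\emptyset\ne J\subseteq I$, the map $F\mapsto F_J:=(f_i)_{i\in J}$ is continuous and open. So, for $F$ in an open and dense set, Theorem \ref{main} applies to every $F_J$. Let $E$ be the set of $t$ such that, for some $J$, the vector $(y_i(t))_{i\in J}$ is the value of $F_J$ at one of its Pareto critical points. By Theorem \ref{main}(i), the size of $E$ is bounded independently of the path.

Extend each $y_i$ to a $C^1$ diffeomorphism of $\IR$. The sets $M_{y(t)}$ are the sub-level sets of $H:=\max_iy_i^{-1}\circ f_i$. If $[t,t']\cap E=\emptyset$, then at each point of $H^{-1}[t,t']$ the functions attaining the maximum have a common descent direction. A partition of unity gives a smooth vector field along which $H$ decreases at rate at least $1$ near $H^{-1}[t,t']$. Its flow yields the retraction.
\end{proof}

\section{Global and local convergence without quasi-convex assumption}

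We begin with estimates that hold for all generated sequences at once. The sequences need not stay in $K$.

\begin{theorem}\label{uniform}
Let $F$ be $\ell$-regular on a compact set $K$. There is a constant $C$, depending only on $M,F,K,\ell,\sigma,\beta,R$, such that the following hold for every sequence generated by Algorithm \ref{DA}. Here $\mathcal K$ is the set of indices $k$ at which a step is taken from a point $p_k\in K$.

{\rm(i)} One has $\sum_{k\in\mathcal K}\dd(p_k,p_{k+1})\le C$ and, for $k_0<k_1$,
\begin{equation}\label{holder}
\sum_{k\in\mathcal K,\ k_0\le k<k_1}\dd(p_k,p_{k+1})\le C\min_{i\in I}\big(f_i(p_{k_0})-f_i(p_{k_1})\big)^{1/(\ell+1)}.
\end{equation}

{\rm(ii)} For every $\varepsilon>0$,
$$\sum_{k\in\mathcal K,\ s_k>\varepsilon}t_k\le\begin{cases}C\varepsilon^{-(1-1/\ell)}&\mbox{if }\ell\ge2,\\ C\log(2+1/\varepsilon)&\mbox{if }\ell=1.\end{cases}$$
For Armijo step sizes, the number of these indices obeys the same bound, with $C$ depending also on $\nu$.
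\end{theorem}

\begin{proof}
For $k\in\mathcal K$, let $j=j(k)$ attain the minimum in \eqref{GKL} at $p_k$, and put
$$J_k:=[\varphi_{Y_j}(p_k)-as_kh_k,\ \varphi_{Y_j}(p_k)].$$
By \eqref{mono} and \eqref{descent}, intervals with the same $j$ have disjoint interiors. We have $s_kh_k\le2Rs_k^2$ and $1/\theta\le2$, and $s$ is bounded on $K$. Hence \eqref{GKL} gives $|t|\le C_1s_k^{1/\theta}$ for all $t\in J_k$, with a uniform constant $C_1$. For any measurable $g\ge0$, it follows that
$$\sum_{k\in\mathcal K,\ s_k\le\varepsilon}\int_{J_k}g(t)\,dt\le N\int_{|t|\le C_1\varepsilon^{1/\theta}}g(t)\,dt .$$
Take first $g=1$, and then $g(t)=|t|^{-\theta}$, which is at least $C_1^{-\theta}/s_k$ on $J_k$. We get
\begin{equation}\label{twosums}
\sum_{k\in\mathcal K,\ s_k\le\varepsilon}s_kh_k\le C_2\varepsilon^{1+1/\ell},\qquad\sum_{k\in\mathcal K,\ s_k\le\varepsilon}h_k\le C_2\varepsilon^{1/\ell}.
\end{equation}

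(i). The first bound follows by taking $\varepsilon=\max_Ks$. Let $G:=\min_i(f_i(p_{k_0})-f_i(p_{k_1}))$. By \eqref{descent}, the steps with $k_0\le k<k_1$ and $s_k>\varepsilon$ have total length at most $G/(a\varepsilon)$. Adding the second bound in \eqref{twosums} and taking $\varepsilon=G^\theta$ gives \eqref{holder}.

(ii). By \eqref{descent} and the first bound in \eqref{twosums}, the sum of the $t_k$ over the indices $k\in\mathcal K$ with $2^l\varepsilon<s_k\le2^{l+1}\varepsilon$ is at most $C_3(2^l\varepsilon)^{1/\ell-1}$. Sum over the integers $l\ge0$ with $2^l\varepsilon<\max_Ks$. The last statement follows from Lemma \ref{basic}.
\end{proof}

\begin{theorem}\label{global}
Suppose that an infinite sequence $\{p_k\}$ generated by Algorithm \ref{DA} has a cluster point $\bar p$ at which $F$ is $\ell$-regular. The following assertions hold.

{\rm(i)} The sequence has finite length and converges to $\bar p$.

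{\rm(ii)} If $\inf_kt_k>0$, or if the Armijo step sizes are used, then $\bar p$ is Pareto critical. The convergence is then linear if $\ell=1$, and $\dd(p_k,\bar p)=O(k^{-1/(\ell-1)})$ if $\ell\ge2$.
\end{theorem}

\begin{proof}
(i). Choose $r>0$ such that $F$ is $\ell$-regular on $K:=\IB(\bar p,r)$. By Theorem \ref{uniform}(i), there is $k_0$ such that $\dd(p_{k_0},\bar p)<r/2$ and the steps taken from $K$ with $k\ge k_0$ have total length less than $r/2$. By induction, $p_k\in K$ for all $k\ge k_0$, and (i) follows.

(ii). By Lemma \ref{basic}, $\inf_kt_k>0$ in both cases. Theorem \ref{uniform}(ii) then gives $s(\bar p)=0$. Put $G_k:=\min_i(f_i(p_k)-f_i(\bar p))$, so that $G_k\downarrow0$. If $\varphi_{Y_j}(\bar p)=0$, then $\varphi_{Y_j}(p_k)\ge G_k$ by \eqref{mono}. Otherwise $|\varphi_{Y_j}(p_k)|\ge G_k$ for large $k$, by continuity. Thus $s_k\ge cG_k^\theta$ for large $k$, and \eqref{descent} yields
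$$G_{k+1}\le G_k-c'G_k^{2\theta}$$
with $c'>0$. If $\ell=1$, then $G_k$ decays geometrically. If $\ell\ge2$, then $G_{k+1}^{1-2\theta}\ge G_k^{1-2\theta}+(2\theta-1)c'$ by convexity, so $G_k=O(k^{-(\ell+1)/(\ell-1)})$. Finally, \eqref{holder} gives $\dd(p_k,\bar p)\le CG_k^{1/(\ell+1)}$ for $k\ge k_0$.
\end{proof}

Call a point $\bar p$ \emph{stable} if for every $\varepsilon>0$ there is $\delta>0$ such that all sequences generated by Algorithm \ref{DA} with $p_0\in\IB(\bar p,\delta)$ remain in $\IB(\bar p,\varepsilon)$.

\begin{theorem}\label{stable}
Let $F$ be $\ell$-regular at $\bar p$. Then $\bar p$ is stable if and only if it is a locally weak Pareto optimum. In that case there are $\delta,C>0$ such that every sequence generated with $p_0\in\IB(\bar p,\delta)$ has length at most $C\,\dd(p_0,\bar p)^{1/(\ell+1)}$, and its limit or last point $p^*$ satisfies
$$\dd(p_k,p^*)^{\ell+1}\le C\varphi(p_k)\quad\mbox{for all }k.$$
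\end{theorem}

\begin{proof}
Let $\bar p$ be a locally weak Pareto optimum. Choose $r>0$ such that $F$ is $\ell$-regular on $\IB(\bar p,2r)$ and no point $q$ of this ball satisfies $F(q)\prec F(\bar p)$. Since $s(\bar p)=0$, there is $r'\in(0,r]$ with $2Rs\le r$ on $K:=\IB(\bar p,r')$.

Suppose that $p_0,\dots,p_{k-1}\in K$. Then $p_k\in\IB(\bar p,2r)$, so $f_i(p_k)\ge f_i(\bar p)$ for some $i$. By \eqref{holder} and the Lipschitz continuity of $F$ on $K$, the first $k$ steps have total length at most $C\,\dd(p_0,\bar p)^{1/(\ell+1)}$. If $\delta$ is small, it follows that $p_k\in K$. Induction gives the length bound and the stability. The last estimate follows from \eqref{holder}, because $\min_i(f_i(p_k)-f_i(p_{k_1}))\le\varphi(p_k)$.

Conversely, suppose that $\bar p$ is stable and is not a locally weak Pareto optimum. For each small $\varepsilon>0$, start the algorithm with Armijo step sizes at a point $p_0\in\IB(\bar p,\delta)$ with $F(p_0)\prec F(\bar p)$. By Theorem \ref{global}, it stops at or converges to a Pareto critical point $q\in\IB(\bar p,\varepsilon)$, and $F(q)\prec F(\bar p)$. Letting $\varepsilon\to0$ and passing to a subsequence, we obtain an infinite chain of Pareto critical points tending to $\bar p$. This contradicts Theorem \ref{main}(i).
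\end{proof}

\begin{remark}
The local convergence theorem \cite[Theorem 3.5]{WWL} for locally quasi-convex $F$ assumes that $\lim_kF(p_k)\succeq F(\bar p)$. Theorem \ref{stable} makes no assumption on the sequence, and local convexity cannot replace regularity in it. Indeed, let $F(x,y)=(y+y^2/x,\,-y)$ on a neighborhood of the Euclidean ball $\IB(\bar p,1/2)$, where $\bar p=(1,0)$. Both objectives are convex and analytic there, and $\bar p$ minimizes their sum. The Pareto critical points of the ball lie on the line $y=0$. If $p_0=(1,y_0)$ with $y_0>0$ small, the iterates in the ball satisfy $y\ge y_0$, so $s_k$ is bounded away from zero for them. With Armijo step sizes, \eqref{descent} forces the sequence to leave the ball. Thus $\bar p$ is not stable.
\end{remark}

\section{Sharpness}

The examples for the Pareto order are built on the classical Morin singularities \cite{Morin}. The open sets below meet $\mathcal G$, since $\mathcal G$ is dense.

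\begin{lemma}\label{normal}
Let $1\le\ell\le\mu$. There is a nonempty open set $\mathcal U_\ell\subseteq C^\infty(M,\IR^n)$ with the following property. Each $F\in\mathcal U_\ell$ admits a point $\bar p$ and coordinates $(u,x,z)\in\IR^{\ell-1}\times\IR\times\IR^{m-\ell}$ on a box centered at $\bar p$ in which, after subtracting $F(\bar p)$,
$$f_i=u_i\quad(i<\ell),\qquad f_\ell=H(u,x)+|z|^2,\qquad\partial_xf_i>0\quad(i>\ell).$$
Here $\partial_{u_i}H<0$ and $\partial_x^{\ell+1}H>0$ on the box, and the map $(\partial_xH,\dots,\partial_x^\ell H)$ vanishes at $0$ and has an invertible derivative there. If $\ell$ is odd, $\bar p$ is a Pareto optimum.
\end{lemma}

\begin{proof}
On a coordinate unit ball consider the model with
$$H=x^{\ell+1}+\sum_{i<\ell}u_i(x^i-1),\qquad f_i=x\quad(i>\ell).$$
It has all the stated local properties near $0$. Let $F^0$ be a convex combination of the model and the constant map $\one$, formed with a compactly supported cutoff function equal to $1$ near $0$.

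Let $F$ be close to $F^0$. Take $f_1,\dots,f_{\ell-1}$ as the new coordinates $u$, and apply the Morse lemma with parameters to $f_\ell$ in the variables $z$. By the inverse function theorem, $(\partial_xH,\dots,\partial_x^\ell H)$ has a nondegenerate zero near $0$, which we move to the origin. All these changes of coordinates are close to the identity on a fixed box, so the sign conditions persist.

If $\ell$ is odd, the origin is the only point with $F^0\preceq0$. Hence, for $F$ close to $F^0$, the set $\{F\preceq F(\bar p)\}$ lies in the box. On this set $u\preceq0$, and so
$$0\ge H(u,x)+|z|^2\ge H(u,x)\ge H(0,x)\ge0.$$
This forces $(u,x,z)=0$.
\end{proof}

\begin{theorem}\label{sharp}
The following assertions hold on every $M$.

{\rm(i)} For $F\in\mathcal U_\mu$, no inequality of the form \eqref{GKL}, with finitely many sets $Y_j$ and an exponent smaller than $\mu/(\mu+1)$, holds near $\bar p$.

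{\rm(ii)} Let $\mu\ge2$ and $F\in\mathcal U_\mu$, and let $K$ be a compact neighborhood of $\bar p$. There is $c>0$ such that, for each small $\varepsilon>0$, some initial point has the following property: every sequence generated from it by Algorithm \ref{DA} satisfies $p_k\in K$ and $\|v(p_k)\|>\varepsilon$ for all $k<c\,\varepsilon^{-(1-1/\mu)}$.

{\rm(iii)} Let $\mu\ge3$ and $F\in\mathcal U_3$. The Pareto optimum $\bar p$ is a limit of points $p$ with $v(p)=0$ and $\varphi(p)>0$. Hence {\rm(KL)} fails at $\bar p$, even if $\varphi$ is replaced by any of its positive powers.
\end{theorem}

\begin{proof}
We normalize $F(\bar p)=0$. At points with $z=0$,
$$df_\ell+\sum_{i<\ell}(-\partial_{u_i}H)\,df_i=\partial_xH\,dx,$$
and the coefficients on the left are positive. Therefore
\begin{equation}\label{upper}
s(u,x,0)\le C|\partial_xH(u,x)|\quad\mbox{near }\bar p.
\end{equation}
In (i) and (ii) we have $\ell=\mu$.

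(i). Let $q_x:=(c_1x^{\ell+1}\one,x,0)$, with $c_1>0$ small. For small $x>0$ we have $F(q_x)\succeq c_1x^{\ell+1}\one$, and $s(q_x)=O(x^\ell)$ by \eqref{upper}. As in the proof of Theorem \ref{global}(ii), any finite family of sets $Y_j$ satisfies $\min_j|\varphi_{Y_j}(q_x)|\ge c_1x^{\ell+1}$ for small $x$. Letting $x\to0$ proves (i).

(ii). Let $p_0:=(0,\delta,0)$, with $\delta>0$ small. Let $Q$ be the set of points of a fixed smaller box which satisfy $F\preceq F(p_0)$ and $\delta/2\le x\le2\delta$. On $Q$ we have $u\preceq0$ and $H(0,x)\ge0$. So $f_\ell\le f_\ell(p_0)$ gives $|u|+|z|^2=O(\delta^{\ell+1})$, and consequently $\partial_xH\asymp\delta^\ell$. Thus $Q$ lies within distance $O(\delta)$ of $\bar p$; in particular $Q\subseteq K$. If $c_1>0$ is small, every $f_i$ has derivative at most $-c_1\delta^\ell$ along the bounded vector $-\partial_x-c_1\delta^\ell\sum_{i<\ell}\partial_{u_i}$. Hence $s>c_2\delta^\ell$ on $Q$, for some $c_2>0$.

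The algorithm cannot stop in $Q$. Suppose that $p_k$ is the first iterate outside $Q$. Since $s_{k-1}=O(\delta)$, the point $p_k$ is within distance $O(\delta)$ of $\bar p$. So its coordinate $x_k$ lies outside $[\delta/2,2\delta]$, and $f_\ell(p_k)\ge H(0,x_k)\ge-C\delta^{\ell+1}$. By the Cauchy--Schwarz inequality and \eqref{descent},
$$c_3\delta^2\le\dd(p_0,p_k)^2\le k\sum_{j<k}h_j^2\le\frac{2Rk}a\big(f_\ell(p_0)-f_\ell(p_k)\big)\le C'k\delta^{\ell+1}.$$
Thus $k\ge(c_3/C')\delta^{1-\ell}$. It remains to choose $\delta$ with $c_2\delta^\ell=\varepsilon$.

(iii). The map $(\partial_xH,\partial_x^2H,\partial_x^3H)$ is a local diffeomorphism at $0$. Hence there are points $p=(u,x,0)$ arbitrarily near $\bar p$ with $\partial_xH=0$ and $\partial_x^2H<0$. They are Pareto critical by \eqref{upper}. A small decrease of $x$ strictly decreases $f_3,\dots,f_n$ and leaves $f_1,f_2$ unchanged. A much smaller decrease of $u_1$ and $u_2$ then gives a point $q$ with $F(q)\prec F(p)$. So $\varphi(p)>0$.
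\end{proof}

Finally, we show that Theorem \ref{main} depends on the ordering cone. Let $\mathcal C:=\{(t,x)\in\IR\times\IR^2:t\ge|x|\}$. As in \cite{DS}, a point is $\mathcal C$-critical for $F$ if the image of $DF$ at that point does not meet $-{\rm int}\,\mathcal C$.

\begin{proposition}\label{lorentz}
There is a nonempty open subset of $C^\infty(\IR^2,\IR^3)$ in which every map $F$ has a convergent sequence of $\mathcal C$-critical points $q_j$ with $F(q_j)-F(q_{j+1})\in{\rm int}\,\mathcal C$ for all $j$.
\end{proposition}

\begin{proof}
For a map of the form $F(x)=(h(x),x)$, a point is $\mathcal C$-critical if and only if $|\nabla h|\le1$ there. Let $h^0:=x_1+x_1x_2-\frac25x_1^3$. Then
$$|\nabla h^0|^2-1=2x_2+O(|x|^2),\qquad D^2h^0(\nabla h^0,\nabla h^0)=-\tfrac25x_1+O(|x|^2),$$
so these two functions have a nondegenerate common zero at $0$.

After a local change of variables, any $F$ close to $(h^0(x),x)$ has the form $(h(x),x)$ with $h$ close to $h^0$, and the common zero persists. Translations, and rotations of the $x$-plane, preserve the order. We may therefore assume that the zero is at $0$, with $h(0)=0$ and $\nabla h(0)=(1,0)$; then $\partial_1^2h(0)=0$. The Taylor coefficients $A$ of $x_1x_2$ and $B$ of $x_1^3$ are close to $1$ and $-\frac25$. Along the curve $x(t)=(t,\frac35t^2)$, $t>0$,
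\begin{align*}
|\nabla h|^2&=1+\big(\tfrac65A+6B+A^2\big)t^2+O(t^3),\\
h-|x|&=\big(\tfrac35A+B-\tfrac9{50}\big)t^3+O(t^4).
\end{align*}
The two coefficients are close to $-\frac15$ and $\frac1{50}$, respectively. Hence, for small $t>0$, the point $x(t)$ is $\mathcal C$-critical and $F(x(t))\in{\rm int}\,\mathcal C$. Since $F(x(t))\to0$ as $t\to0$, we can take $q_j:=x(t_j)$ with $t_j$ decreasing to zero sufficiently fast.
\end{proof}

\end{document}
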